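\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\ldim}{\mathrm{Ldim}}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}{Assumption}

\title{Learning to Control Using Neural Networks with Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic reinforcement learning in deterministic systems with continuous actions and horizon $H$, where the optimal $Q$-function is a neural network with $p$ unknown parameters. The dynamics are arbitrary. The network may have any depth and any weights, provided that it is analytic in the action. We prove that, from a fixed initial state, $p+H$ episodes suffice to find an \emph{exactly} optimal policy with probability one. The regret is therefore $O(H(p+H))$ for any number of episodes, and we give a matching lower bound. For random initial states, nearly greedy play with any network that fits the Bellman equations on past data has regret $\wt O(H^2d)$, where $d$ is the pseudo-dimension. This is optimal up to logarithmic factors. No assumption on completeness, coverage, gaps or eluder dimension is made. The results rely on noise-free rewards. When the $Q$-function is a polynomial of bounded degree in the action, $\wt O(H)$ bits of precision suffice for polynomial regret, and $\Omega(H)$ bits are necessary.
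\end{abstract}

\section{Introduction}

Many control tasks have deterministic dynamics, continuous actions and very large state spaces. A common way to solve them is to fit a neural network to the Bellman equation and act greedily with a little added noise. It is natural to ask how many episodes are needed when the network is able to represent the optimal $Q$-function.

Yang, Ni and Wang \cite{ynw} analyzed an optimistic algorithm for deterministic systems with two kinds of function approximators. Nearest neighbors give regret of order $HK^{d/(d+1)}$ over $K$ episodes in doubling dimension $d$. A linear model with $p$ parameters gives regret $Hp$, whatever the value of $K$. They left open the regret that can be achieved with deep neural networks. The difficulty is exploration. Guarantees for optimism are stated in terms of the eluder dimension, which is exponentially large even for very small networks \cite{dym}.

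In this paper we show that the linear bound extends to deep networks, at an additive cost of order $H^2$. We require the network to be analytic in the action. This is the case for sigmoid, tanh, GELU and softmax units, and the state may still be processed by ReLU layers. For any such network with $p$ parameters, and any deterministic system whose optimal $Q$-function it represents, our algorithm satisfies
\[
\reg(K)\le Hp+\frac{H(H+1)}{2}\qquad\text{for all }K
\]
when the initial state is fixed. The bound does not involve the depth, the size of the weights, a Lipschitz constant, or the dimension of the states and actions. Both terms are necessary.

The reason is that two different analytic functions disagree at almost every action. So a candidate $Q$-function that is wrong at a visited state violates a Bellman equation along a randomized trajectory, even when the agent never tries the actions at which the error is large. This turns control into a problem of noise-free supervised learning. With random initial states the regret is governed by the pseudo-dimension, and with adversarial initial states by the Littlestone dimension.

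Our bounds concern the number of episodes and not the cost of fitting a network. They also depend on the model in an essential way. The regret can be exponential in $H$ if the actions are discrete, if the action passes through one ReLU unit, or if rewards are reported with too few bits.

\section{Related Literatures}

For stochastic systems, knowing that $Q^*$ lies in a small class is not enough, even if the class is linear \cite{weisz}. Positive results for nonlinear classes add further conditions. Examples are Bellman completeness with a small Bellman eluder dimension \cite{jlm}, and smoothness of the Bellman operator \cite{lvc}.

For deterministic systems, Wen and Van Roy \cite{wvr} bound the number of suboptimal episodes by the eluder dimension. Later work treats approximation error \cite{dlmw}, policy classes \cite{mwc} and computational efficiency under $Q^\pi$-realizability \cite{kzw}, again in terms of linear or eluder dimensions. These quantities cannot in general be replaced by the logarithm of the size of the class \cite{kal}. Dong, Yang and Ma \cite{dym} show that ReLU networks are hard already in noise-free bandits, and they aim for local optima instead.

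The closest result is due to Huang et al.\ \cite{huang}. They study deterministic systems in which $Q^*$ is a structured polynomial of known features, and they obtain a sample complexity linear in the algebraic dimension of the class. They assume that the features available to the agent fill a set of positive measure, so that random actions identify $Q^*$ everywhere. We have no such assumption. In our setting $Q^*$ is typically not identifiable, and random actions may miss the states of the optimal trajectory with probability one. We also allow networks that are not polynomial.

Several ideas in our proofs come from earlier work. That a generic experiment lowers the dimension of a set of analytic models is used by Sontag \cite{sontag} and in \cite{huang}. Looking at the last uncertain step of a trajectory goes back to \cite{wvr}, and learning the stages in forward order appears in imitation learning \cite{rb}. Lemma~\ref{lem:sort} adapts an argument from monotonicity testing \cite{ekkrv}. Section~\ref{sec:ext} builds on the halving and standard optimal algorithms of online learning \cite{littlestone,dsbs}.

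\section{Problem Formulation}

We fix the model and the notation.

\subsection{Deterministic MDP}

The action space is $\cA=[0,1]^m$. The state space $\cS$ is arbitrary. We let the state record the stage, so $\cS$ is a disjoint union of sets $\cS_1,\dots,\cS_{H+1}$. Playing $a$ at $s\in\cS_h$, with $h\le H$, gives the reward $r(s,a)\in[0,1]$ and leads to $f(s,a)\in\cS_{h+1}$. The optimal value functions satisfy
\[
Q^*(s,a)=r(s,a)+V^*(f(s,a)),\qquad V^*(s)=\sup_{a\in\cA}Q^*(s,a).
\]
By convention, every $Q$-function in this paper is zero on $\cS_{H+1}$.

\subsection{Episodic Reinforcement Learning and Regret}

The agent is given a class $\cF=\{Q_\theta:\theta\in\Theta\}$ of real functions on $\cS\times\cA$. It is not given $f$ or $r$. In episode $k$ it starts from a state $s_1^{(k)}\in\cS_1$, plays $H$ actions, and sees the resulting states and rewards. Its regret is
\[
\reg(K)=\EE\sum_{k=1}^K\Big[V^*(s_1^{(k)})-\sum_{h=1}^H r(s_h^{(k)},a_h^{(k)})\Big].
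\]
The regret of one episode lies in $[0,H]$. By telescoping, it equals
\begin{equation}\label{eq:gaps}
\sum_{h=1}^H\big[V^*(s_h)-Q^*(s_h,a_h)\big].
\end{equation}
The initial states may be \emph{fixed} (always equal to $s_0$, as in \cite{ynw}), \emph{i.i.d.}\ from an unknown distribution, or \emph{adversarial}. We assume that $f$, $r$, the map $(\theta,s,a)\mapsto Q_\theta(s,a)$ and the rules used by the algorithms are measurable. We also make the usual measurability assumptions of VC theory.

\section{The Basic Case of Finitely Many Candidates}

Suppose first that $\cF$ is finite, that $Q^*\in\cF$, and that every $Q(s,\cdot)$ is analytic on a neighborhood of $\cA$. Let the initial state be fixed.

Play one episode with uniformly random actions, and discard every candidate that violates a Bellman equation along the trajectory. At the last state $s_H$, a survivor agrees with $Q^*$ at a random action. Almost surely it therefore agrees with $Q^*$ at all actions, and so it has the correct value $V^*(s_H)$. The same reasoning now applies at $s_{H-1}$, and so on back to $s_0$. One episode has revealed an optimal first action. The next episode replays that action and repeats the experiment from the second stage.

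\begin{theorem}\label{thm:finite}
Almost surely, this procedure finds an optimal sequence of actions in $H$ episodes, whatever the size of $\cF$.
\end{theorem}

This is the case $p=0$ of Theorem~\ref{thm:fixed} below. For an infinite class the argument fails, because some wrong candidates will fit any given trajectory by coincidence. The rest of the paper controls these coincidences.

\section{Policy Exploration with Neural Networks}

\subsection{Analyticity and Definability}

We call $Q(s,\cdot)$ the \emph{section} of $Q$ at $s$. We use analyticity only through the following property.

\begin{assump}[Realizability and distinguishable sections]\label{as:sections}
We have $Q^*\in\cF$, and all sections are continuous. For all $Q,Q'\in\cF$ and $s\in\cS$, the sections $Q(s,\cdot)$ and $Q'(s,\cdot)$ either are identical or agree only on a set of Lebesgue measure zero.
\end{assump}

To count parameters we must exclude parametrizations such as space-filling curves. We do this with o-minimality \cite{vdd}. An o-minimal structure is a family of subsets of the spaces $\RR^n$, called \emph{definable} sets. The family contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\RR$ are finite unions of points and intervals. A function is definable if its graph is. We use two facts.
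\begin{itemize}
\item Every definable set $W$ is a finite union of embedded $C^1$ manifolds \cite[Chapter 7]{vdd}. Their largest dimension is denoted by $\dim W$.
\item There is an o-minimal structure in which $\exp$ and $\mathrm{erf}$ are definable \cite{wilkie,speissegger}. Every function built from these by arithmetic, composition, logarithms, roots and maxima is then definable too.
\end{itemize}

\begin{assump}[$p$ parameters]\label{as:tame}
In some o-minimal structure, $\Theta$ is a definable set of dimension at most $p$, and $(\theta,a)\mapsto Q_\theta(s,a)$ is definable for each $s\in\cS$.
\end{assump}

Let $W$ be a nonempty definable set of dimension $j$. By the first fact, the $j$-dimensional Hausdorff measure $\cH^j$ on $W$ is nonzero and $\sigma$-finite. We write $\mu_W$ for a probability measure on $W$ with the same null sets. If $j=0$, we may take the uniform distribution on the finite set $W$.

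\subsection{Function Approximation by Bellman Fitting}

Let $\omega=(s_i,a_i,r_i)_{i=h}^H$ be the part of a trajectory from some stage $h$ to the end. We say that $Q$ \emph{fits} $\omega$ if
\[
Q(s_i,a_i)=r_i+\max_{a\in\cA}Q(s_{i+1},a)\qquad\text{for }i=h,\dots,H.
\]
The agent can check this condition, and $Q^*$ always satisfies it.

For the analysis, we say that $Q$ is \emph{wrong} at $s$ if the sections $Q(s,\cdot)$ and $Q^*(s,\cdot)$ are not identical. We say that $Q$ has a \emph{collision} on $\omega$ if, for some $i$, it is wrong at $s_i$ and yet $Q(s_i,a_i)=Q^*(s_i,a_i)$.

\begin{lemma}[Detection]\label{lem:detect}
Let Assumption~\ref{as:sections} hold, and fix $Q\in\cF$.
\begin{enumerate}
\item If $Q$ fits $\omega$ and is wrong at some state of $\omega$, then $Q$ has a collision on $\omega$.
\item If each action of $\omega$ has a density given the past, then $Q$ has a collision on $\omega$ with probability zero.
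\end{enumerate}
\end{lemma}
\begin{proof}
Let $i$ be the last stage at which $Q$ is wrong. Then $\max_aQ(s_{i+1},a)=V^*(s_{i+1})$. Since $Q$ fits $\omega$,
\[
Q(s_i,a_i)=r_i+V^*(s_{i+1})=Q^*(s_i,a_i).
\]
This proves the first claim. For the second, condition on the trajectory up to $s_i$. A collision at stage $i$ requires $a_i$ to fall in a null set that is determined by $Q$ and $s_i$. A union bound over $i$ finishes the proof.
\end{proof}

\subsection{Regret-Optimal Algorithms}

Algorithm~\ref{alg:fixed} is for a fixed initial state. It maintains the set $W$ of parameters that fit its experiments, and it watches the dimension of this set. If an experiment lowers the dimension, the agent has made progress. If it does not, we will show that almost every survivor is correct at the state under study. The agent then commits to one more action.

\begin{algorithm}[htb]
\caption{Exploration with a Dimension Test}\label{alg:fixed}
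\begin{algorithmic}[1]
\State \textbf{Initialize:} $W\gets\Theta$, $h\gets1$.
\While{$h\le H$}
\State Start an episode and replay $a^*_1,\dots,a^*_{h-1}$, reaching a state $s_h^*$.
\State Play independent uniform actions at stages $h,\dots,H$, and call this part of the trajectory $\omega$.
\State $W'\gets\{\theta\in W: Q_\theta\text{ fits }\omega\}$.
\If{$\dim W'=\dim W$}
\State Draw $\theta\sim\mu_{W'}$, commit to some $a_h^*\in\arg\max_aQ_\theta(s_h^*,a)$, and set $h\gets h+1$.
\EndIf
\State $W\gets W'$.
\EndWhile
\State Play $a_1^*,\dots,a_H^*$ in all remaining episodes.
\end{algorithmic}
\end{algorithm}

With random initial states the agent cannot return to a state by replaying actions. Algorithm~\ref{alg:iid} covers this case. For $Q\in\cF$, the \emph{nearly greedy policy} $\pi_Q$ draws its action at $s$ uniformly from
\[
\Big\{a\in\cA:\ Q(s,a)>\max_{a'}Q(s,a')-\frac1{HK}\Big\}.
\]
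This set has positive measure, since sections are continuous. The algorithm may use any member of $\cF$ that fits its buffer. It computes no dimensions, bonuses or confidence sets.

\begin{algorithm}[htb]
\caption{Nearly Greedy Control with Bellman Fitting}\label{alg:iid}
\begin{algorithmic}[1]
\State \textbf{Input:} the number of episodes $K$. \textbf{Initialize:} $B\gets\emptyset$.
\For{epoch $j=0,1,2,\dots$}
\For{each of $2H$ batches}
\State Choose any $Q\in\cF$ that fits every trajectory in $B$.
\State Run $\pi_Q$ for $2^j$ episodes and add the trajectories to $B$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

We now state and prove the guarantees of the two algorithms.

\subsection{Main Results}

\begin{theorem}[{\bf Optimal Regret for a Fixed Initial State}]\label{thm:fixed}
Let Assumptions~\ref{as:sections} and~\ref{as:tame} hold, and let the initial state be fixed. With probability one, Algorithm~\ref{alg:fixed} leaves its loop after at most $p+H$ episodes, and $a_1^*,\dots,a_H^*$ is an optimal sequence of actions. For every $K$,
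\[
\reg(K)\le Hp+\frac{H(H+1)}2 .
\]
\end{theorem}

The \emph{pseudo-dimension} of $\cF$ is the VC dimension of the family of sets $\{(s,a,y):Q(s,a)\ge y\}$, where $Q$ ranges over $\cF$.

\begin{theorem}[{\bf Near-Optimal Regret for Random Initial States}]\label{thm:iid}
Let Assumption~\ref{as:sections} hold, and let $\cF$ have pseudo-dimension at most $d$, with $d\ge1$. If the initial states are i.i.d., then Algorithm~\ref{alg:iid} solves $O(H\log (2K))$ fitting problems and satisfies
\[
\reg(K)=O\big(H^2d\,\log(2H)\log^2(2HK)\big).
\]
The implied constants are absolute.
\end{theorem}

\paragraph{About the Eluder Dimension:} Neither bound can be obtained by acting greedily on the upper envelope of the candidates that fit the data. Section~\ref{sec:opt} gives a class satisfying both assumptions, with $p=0$ and $d\le H$, on which that rule has regret $2^{\Omega(H)}$.

\subsection{Proofs of the Main Theorems}

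\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
For each $s$, the function $\theta\mapsto\max_aQ_\theta(s,a)$ is definable, because its graph is obtained from definable sets by projections and Boolean operations. Hence $W$ is definable throughout the run. It is never empty, since it contains a parameter of $Q^*$. Every pass through the loop either lowers $\dim W$ or raises $h$. There are at most $p$ passes of the first kind and exactly $H$ of the second.

We claim that every committed action is almost surely optimal. Consider one pass, and condition on the past. This fixes $W$, $h$ and $s_h^*$. Let $j=\dim W$ and
\[
U=\{\theta\in W:\ Q_\theta\text{ is wrong at }s_h^*\}.
\]
The first state of $\omega$ is $s_h^*$, and all actions of $\omega$ are uniform. By Lemma~\ref{lem:detect}, each fixed $\theta\in U$ belongs to $W'$ with probability zero. Since $\cH^j$ is $\sigma$-finite on $W$, Tonelli's theorem gives
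\[
\EE\big[\cH^j(U\cap W')\big]=\int_U\PP(\theta\in W')\,d\cH^j(\theta)=0 .
\]
Thus $\cH^j(U\cap W')=0$ almost surely. The algorithm commits only when $\dim W'=j$. In that case $\mu_{W'}$ has the same null sets as $\cH^j$ on $W'$, and so $\mu_{W'}(U\cap W')=0$. The sampled parameter therefore satisfies $Q_\theta(s_h^*,\cdot)=Q^*(s_h^*,\cdot)$ almost surely. It follows that $Q^*(s_h^*,a_h^*)=V^*(s_h^*)$, which proves the claim.

By \eqref{eq:gaps}, the episodes after the loop have no regret. A pass at stage $h$ begins with $h-1$ optimal actions, so its regret is at most $V^*(s_h^*)\le H-h+1$. The total is at most $pH+\sum_{h=1}^H(H-h+1)$.
\end{proof}

The proof of Theorem~\ref{thm:iid} uses three lemmas. The first says that a candidate which fits one batch is rarely wrong along the policy that generated the batch. For $Q,Q'\in\cF$, define
\[
e(Q,Q')=\PP\big(Q'\text{ is wrong at some state of a trajectory of }\pi_Q\big),
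\]
and put $\beta=1+2\log_2\big(2K(8HK+1)^d\big)$.

\begin{lemma}[Generalization]\label{lem:gen}
Fix $Q\in\cF$, and draw $n\le K$ independent trajectories of $\pi_Q$. Let $Q'$ be any random element of $\cF$ that fits all of them. Then $\EE[e(Q,Q')]\le\beta/n$.
\end{lemma}
\begin{proof}
For $R\in\cF$, let $E_R$ be the set of trajectories on which $R$ is wrong at some state but has no collision. By Lemma~\ref{lem:detect}, the probability of $E_R$ under $\pi_Q$ equals $e(Q,R)$. By the same lemma, $E_{Q'}$ contains none of the $n$ trajectories.

We bound the number $\Pi(N)$ of subsets that the sets $E_R$ can cut out of $N$ given trajectories. Choose one representative $R$ for each such subset. There are finitely many representatives. So Assumption~\ref{as:sections} gives, for each visited state $s$, an action $a(s)$ at which every representative that is wrong at $s$ differs from $Q^*$. Let $X$ consist of the visited state-action pairs and the pairs $(s,a(s))$. Then $|X|\le2NH$. The subset cut out by a representative $R$ is determined by the vector $(\II[R(x)=Q^*(x)])_{x\in X}$.

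Choose $\gamma>0$ smaller than every nonzero value of $|R(x)-Q^*(x)|$, over all representatives $R$ and all $x\in X$. The vector above is determined by the truth values of the $2|X|$ inequalities $R(x)\ge Q^*(x)$ and $R(x)\ge Q^*(x)+\gamma$. Sauer's lemma now gives $\Pi(N)\le(4NH+1)^d$.

The $\epsilon$-net theorem \cite[Appendix A2]{behw} states the following for $n\ge8/\epsilon$. The probability that some set of the family has measure greater than $\epsilon$ and contains none of $n$ independent samples is at most $2\Pi(2n)2^{-\epsilon n/2}$. Take $\epsilon=(\beta-1)/n$, and note that $\beta-1\ge2\log_218>8$. We obtain $e(Q,Q')\le(\beta-1)/n$ except with probability $1/K\le1/n$.
\end{proof}

Different batches have different distributions, and we compare them along one reference trajectory. Let $\omega^\circ$ be a trajectory of $\pi_{Q^*}$, independent of the run of the algorithm. Let $\tau(Q)$ be the first stage at which $Q$ is wrong on $\omega^\circ$, with $\tau(Q)=\infty$ if there is none.

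\begin{lemma}[Coupling]\label{lem:couple}
Fix $Q,Q'\in\cF$. The expected regret of an episode of $\pi_Q$ is at most $H\,\PP(\tau(Q)<\infty)+1/K$. Moreover,
\[
\PP\big(\tau(Q')\le\tau(Q)\text{ and }\tau(Q')<\infty\big)\le e(Q,Q').
\]
\end{lemma}
\begin{proof}
At a state where $Q$ is not wrong, $\pi_Q$ and $\pi_{Q^*}$ have the same action distribution. So we can generate a trajectory $\omega$ of $\pi_Q$ by copying $\omega^\circ$ up to and including the state at stage $\tau(Q)$, and then continuing with fresh randomness.

If $\tau(Q)=\infty$, then $\omega=\omega^\circ$, whose regret is at most $1/K$ by \eqref{eq:gaps}. This gives the first claim. If $\tau(Q')$ is finite and at most $\tau(Q)$, then $\omega$ contains a state at which $Q'$ is wrong. This gives the second.
\end{proof}

By these two lemmas, a later fit usually stays correct along $\omega^\circ$ for strictly longer than an earlier one. Chaining this over $H$ consecutive batches would multiply the failure probability by $H$. The next lemma uses pairs of batches at all distances and loses only a logarithm.

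\begin{lemma}[Inversions]\label{lem:sort}
Let $u_1,\dots,u_{4H}$ be positive integers, and let $I=\{(i,t):i<t,\ u_t\le u_i\}$. Then
\[
\big|\{t>2H:\ u_t\le H\}\big|\le8\sum_{(i,t)\in I}\frac1{t-i}.
\]
\end{lemma}
\begin{proof}
Let $w_t$ be the sum of $1/|t-i|$ over all $i$ that form a pair of $I$ with $t$. Call $t$ heavy if $w_t\ge1/2$, and light otherwise. The number $Y$ of heavy indices satisfies
\[
Y\le2\sum_tw_t=4\sum_{(i,t)\in I}\frac1{t-i}.
\]
It remains to bound the left side of the lemma by $2Y$.

Suppose $(i,t)\in I$ and $i<l<t$. Either $u_l\le u_i$ or $u_l>u_i\ge u_t$, so $(i,l)\in I$ or $(l,t)\in I$. Hence $w_i+w_t\ge(t-i+1)/(t-i)>1$, and one of $i,t$ is heavy. This shows that $u$ is strictly increasing on the light indices.

If $Y\ge H$, the bound $2Y$ is trivial. Otherwise more than $H$ of the first $2H$ indices are light, and the last of these has a value greater than $H$. Every light $t>2H$ then has $u_t>H$, so the left side is at most $Y$.
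\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Only the epochs $j\le\log_2K$ begin within $K$ episodes, which bounds the number of fits. For the analysis, let the last of these epochs run to its end. Epoch $0$ has regret at most $2H^2$.

Fix $1\le j\le\log_2K$. Let $Q_1,\dots,Q_{4H}$ be the functions used in epochs $j-1$ and $j$, in order. Set $u_t=\tau(Q_t)$ if this is finite, and $u_t=H+t$ otherwise. For $i<t$, we have $u_t\le u_i$ exactly when $\tau(Q_t)\le\tau(Q_i)$ and $\tau(Q_t)<\infty$.

Given the history before batch $i$, that batch consists of $2^{j-1}$ or $2^j$ independent trajectories of $\pi_{Q_i}$, and $Q_t$ fits all of them. Since $\omega^\circ$ is independent of the run, Lemmas~\ref{lem:couple} and~\ref{lem:gen} give
\[
\PP(u_t\le u_i)\le\EE[e(Q_i,Q_t)]\le\beta/2^{j-1}.
\]
Taking expectations in Lemma~\ref{lem:sort}, we get
\[
\sum_{t=2H+1}^{4H}\PP(\tau(Q_t)<\infty)\le\frac{8\beta}{2^{j-1}}\sum_{1\le i<t\le4H}\frac1{t-i}\le\frac{64\beta H(1+\ln4H)}{2^j}.
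\]
Each batch of epoch $j$ has $2^j$ episodes. We apply the first claim of Lemma~\ref{lem:couple} to each of the first $K$ episodes outside epoch $0$, and sum over $j$. This gives
\[
\reg(K)\le1+2H^2+64\beta H^2(1+\ln4H)\log_2K .
\]
Since $\beta=O(d\log(2HK))$, the theorem follows.
\end{proof}

\subsection{Optimality}\label{sec:opt}

Neither main theorem can be improved by more than a constant or logarithmic factor. In the next two statements the class is known to the algorithm, and the regret is the worst case over MDPs with $Q^*\in\cF$.

\begin{theorem}[{\bf Minimax Lower Bounds}]\label{thm:lower}
Let $H\ge16$ and $p,d\ge1$.
\begin{enumerate}
\item There is a class satisfying Assumptions~\ref{as:sections} and~\ref{as:tame} on which every algorithm has regret $\Omega(H(p+H))$, for a fixed initial state and $K\ge p+H$.
\item There is a class of pseudo-dimension at most $d$ satisfying Assumption~\ref{as:sections} on which every algorithm has regret $\Omega(H^2d)$, for i.i.d.\ initial states and $K\ge Hd$.
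\end{enumerate}
\end{theorem}

The features of the model that we used are also needed.

\begin{theorem}[{\bf Limits of the Model}]\label{thm:limits}
Let $H\ge2$, let $n=\lfloor H/2\rfloor$, and let the initial state be fixed. In each of the following settings there is a class of $2^n$ functions on which every algorithm has regret at least $\frac H8\min\{K,\lfloor2^{n-1}/M\rfloor\}$.
\begin{enumerate}
\item The sections are affine, but only the actions $0$ and $1$ are allowed. Here $M=1$.
\item $\cA=[0,1]$, and at each stage every candidate is a single ReLU unit applied to $(s,a)$. Here $M=1$.
\item $\cA=[0,1]$ and the sections are affine, but rewards are reported rounded down to a multiple of $2^{-\ell}$, for some $\ell\ge1$. Here $M=2^\ell$.
\end{enumerate}
\end{theorem}

Both proofs are in the appendix. The factor $H^2$ comes from a combination lock whose digits are stored in one parameter, and which reveals at most two new digits per episode on average. The instances of Theorem~\ref{thm:limits} are variants of the constructions in \cite{kal,dym}.

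\section{Examples and Extensions}\label{sec:ext}

We apply the theorems to specific classes, and then relax the model in two directions. The proofs for this section are in the appendix.

\subsection{Deep Networks and Sparse Linear Models}

Consider a network built from affine maps, products, ReLU, max-pooling, sigmoid, tanh, softplus, GELU and softmax. Suppose that no ReLU or pooling unit depends on the action. Its sections are analytic on $\RR^m$, and it is definable. If it represents $Q^*$, then Theorem~\ref{thm:fixed} applies, with $p$ equal to the total number of trainable weights over all stages.

For Theorem~\ref{thm:iid}, a network with $p$ weights and $k$ units has pseudo-dimension $O(p^2k^2)$ if its activations are sigmoids \cite{km}. The bound is $O(pk)$ for fixed piecewise polynomial activations \cite{bhlm}. In both cases the regret of Algorithm~\ref{alg:iid} is polynomial in the size of the network.

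Now let $Q^*$ be a combination of $k$ out of $N$ known features that are analytic in the action and definable. The $k$-sparse vectors form a semialgebraic set of dimension $k$. So $k+H$ episodes suffice, for every $N$.

\subsection{Adversarial Initial States}

Consider a complete binary tree in which each internal node carries a pair $x=(s,a)$, and its two outgoing edges carry two different real numbers. A class $\cG$ \emph{shatters} the tree if, for every path from the root to a leaf, some $Q\in\cG$ takes the indicated values at all pairs on the path. The \emph{Littlestone dimension} $\ldim(\cG)$ is the largest depth of a shattered tree, with $\ldim(\emptyset)=-1$. It is the optimal mistake bound for deterministic online prediction when the true label is revealed in every round \cite{littlestone,dsbs}. The same bound holds for control, although the agent is not told the values of $Q^*$.

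\begin{theorem}\label{thm:adv}
Let Assumption~\ref{as:sections} hold, and let the initial states be adversarial. There is an algorithm with
\[
\reg(K)\le H\cdot\ldim(\cF)+1 .
\]
Suppose that $\Theta\subseteq\RR^p$ and that each $Q_\theta(s,a)$ is a polynomial in $\theta$ of degree at most $D$, with $D\ge1$. Then this bound is at most $Hp\log_2(2D)+1$. For some such class, every algorithm has regret at least $\frac12Hp\lfloor\log_2(D+1)\rfloor$ for all large $K$.
\end{theorem}

For $D=1$ this recovers the linear bound $Hp$ of \cite{ynw,wvr}, up to an additive constant and under Assumption~\ref{as:sections}. For a network with quadratic activations, it gives regret $O(Hp\cdot\mathrm{depth})$.

\subsection{Finite Precision and Misspecification}

Suppose that the sections are polynomials in the action, with coefficients that depend on the state in any way. An example is a deep ReLU network with a quadratic head \cite{naf}. Then neither exact rewards nor exact realizability is needed.

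\begin{theorem}\label{thm:robust}
Let $\cF$ be a finite class whose sections are polynomials of total degree at most $\nu$, with $\nu\ge1$. Let $\eta=(16m\nu H^2K)^{-3\nu H}$. Suppose that some $Q^\circ\in\cF$ satisfies $\|Q^\circ-Q^*\|_\infty\le\eta$, and that rewards are reported with error at most $\eta$. There is an algorithm that, for adversarial initial states, has
\[
\reg(K)\le4H\ln|\cF|+10 .
\]
\end{theorem}

Consider a network with such sections, whose weights lie in $[-R,R]^p$ and whose output is $\Lambda$-Lipschitz in the weights for the maximum norm. Suppose that it approximates $Q^*$ within $\eta/2$. We apply the theorem to a grid of weights with spacing $\eta/(2\Lambda)$. The regret is
\[
O\big(Hp\log(2+R\Lambda)+H^2p\,\nu\log(2m\nu HK)\big),
\]
and each reward is needed to only $O(\nu H\log(2m\nu HK))$ bits. By Theorem~\ref{thm:limits}, polynomial regret requires $\Omega(H)$ bits even when $\nu=1$.

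\section{Conclusion}

In a deterministic system with continuous actions, a deep network that is analytic in the action needs about as many episodes as a linear model of the same size. From a fixed initial state the minimax regret is $\Theta(H(p+H))$. For random initial states it is $\wt\Theta(H^2d)$, and it is attained by Bellman fitting with a small amount of action noise. We do not know whether polynomially many bits of precision suffice when the action passes through sigmoid units with bounded weights.

\appendix
\section{Missing Proofs}

In the first two proofs, $n=\lfloor H/2\rfloor$ and $G=H-n\ge H/2$. Each lower bound is proved on average over a random instance, and so it holds for some instance.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with the second claim. Let $\cA=[0,1]$ and $\Theta=[0,1)^d$. There are two kinds of states, and each carries a number $u\in[0,1]$.
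\begin{itemize}
\item A \emph{closed} state stays closed and keeps its $u$. It pays $u$ at stages $h>n$, and nothing before.
\item An \emph{open} state at stage $h\le n$ is a triple $(i,c,u)$, with $i\in\{1,\dots,d\}$ and $c\in\{0,1\}^{h-1}$. It pays nothing. Let $b=\II[\theta_i\ge0.c1]$, where $0.c1$ is read in binary, and let $u'=u(1-|a-b|)$. If $|a-b|<1/2$ and $h<n$, action $a$ leads to the open state $(i,cb,u')$. Otherwise it leads to the closed state with value $u'$.
\end{itemize}
The initial state is $(i,\emptyset,1)$, with $i$ uniform. Backward induction gives $Q^*((i,c,u),a)=Gu(1-|a-b|)$, which is affine in $a$. At closed states, $Q^*$ depends on neither $a$ nor $\theta$.

Let $\cF$ consist of these functions. It satisfies Assumption~\ref{as:sections}, and Assumption~\ref{as:tame} with $d$ parameters. As a function of $\theta$, each indicator $\II[Q_\theta(s,a)\ge y]$ is constant, or a threshold in one coordinate, or the complement of such a threshold. Two indicators on the same coordinate take at most three joint values. So the pseudo-dimension is at most $d$.

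Draw $\theta$ uniformly. At an open state that is actually reached at stage $h$, the bit $b$ is the $h$-th binary digit of $\theta_i$. We say that this digit is \emph{tested} when the agent acts there. Given the history, an untested digit is a fair coin, so the agent achieves $|a-b|<1/2$ on it with probability at most $1/2$. Hence each episode tests at most $2$ new digits in expectation.

The index $i$ of episode $k$ is independent of the past. So the expected number of digits of $\theta_i$ tested by the end of that episode is at most $2(k-1)/d+2$. For $k\le\lceil dn/8\rceil$ this is at most $n/2$, because $n\ge8$. By Markov's inequality, with probability at least $1/2$ fewer than $n$ digits of $\theta_i$ have been tested. In that case the episode contains a step with $|a-b|\ge1/2$, and its return is at most $G/2$. The optimal return is $G$. The regret is therefore at least $dnG/32=\Omega(H^2d)$.

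We turn to the first claim. With $d=1$, the construction above has a fixed initial state and one parameter, and it gives $\Omega(H^2)$. It suffices to give another class with regret $\Omega(Hp)$ for $p\ge25$.

Let $m=p$ and $\Theta=\RR^p$, and let $\sigma$ be the logistic function. The first action $a$ determines $x=2a-\mathbf 1\in[-1,1]^p$ and $u=\sigma(\langle\theta,x\rangle/p)$. The later states record $u$, and the reward is $u$ at all $H$ stages. Thus $Q^*(s_0,a)=H\sigma(\langle\theta,x\rangle/p)$, and both assumptions hold.

Draw $\theta\sim N(0,I_p)$. Since $\sigma$ is concave on $[0,\infty)$,
\[
\EE V^*(s_0)/H=\EE\,\sigma(\|\theta\|_1/p)\ge\EE\,\sigma(|\theta_1|)\ge\tfrac12+\PP\big(|\theta_1|\ge\tfrac12\big)\big(\sigma(\tfrac12)-\tfrac12\big)\ge0.57 .
\]
Episode $k$ reveals only $\langle\theta,x_k\rangle$. Apply Gram--Schmidt to $x_1,\dots,x_k$. Each new direction is determined by the past and is orthogonal to the directions already observed. So the coordinate of $\theta$ along it is standard Gaussian given the past. The projection of $\theta$ on the span of $x_1,\dots,x_k$ therefore has expected squared norm at most $k$, and $\EE|\langle\theta,x_k\rangle|\le\sqrt{pk}$. Since $\sigma(t)\le1/2+|t|/4$, the expected return is at most $0.55H$ for $k\le p/25$. The regret is at least $0.02H\lfloor p/25\rfloor$.
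\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
Let the state be the list of actions played so far. For a hidden $b\in\{0,1\}^n$, the first $n$ stages pay nothing, and each later stage pays $u_b(a_1,\dots,a_n)$. We take
\[
u_b=\prod_{j=1}^n(1-|a_j-b_j|)\ \text{ in cases 1 and 3},\qquad
u_b=\max\Big\{0,\,1-2\sum_{j=1}^n|a_j-b_j|\Big\}\ \text{ in case 2}.
\]
At a stage $h\le n$, the function $Q^*$ is $G$ times the same expression restricted to $j\le h$. At a later stage it is $(H-h+1)u_b$. Since $|a_j-b_j|$ is affine in $a_j\in[0,1]$, the classes have the stated form.

For any sequence of actions, the reported reward is nonzero for at most $M$ values of $b$. This is clear in cases 1 and 2. In case 3 it follows from $\sum_bu_b=1$. Moreover, a reported reward of zero implies $u_b\le1/2$.

Fix the randomness of the algorithm, and run it for $k=\min\{K,\lfloor2^{n-1}/M\rfloor\}$ episodes while reporting only zeros. For all but at most $kM\le2^{n-1}$ values of $b$, the true run is identical to this one, and each of its episodes has regret at least $G/2$. For uniform $b$, the expected regret is at least $kG/4\ge kH/8$.

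Finally, consider the product class with $\cA=[0,1]$ and exact rewards. Suppose that the agent acts greedily on the upper envelope of the candidates that fit the data. If its earlier actions form a prefix of a surviving $b$, the envelope at a stage $h\le n$ is $G$ times $a$, $1-a$ or $\max\{a,1-a\}$. Its maximizers lie in $\{0,1\}$ and extend such a prefix. By induction, the agent plays only $0$ and $1$ in the first $n$ stages, and the bound of case 1 applies to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adv}]
We may assume that $\ldim(\cF)$ is finite. The algorithm maintains a set $\cG\subseteq\cF$, initially $\cF$. Write $\cG[x,y]=\{Q\in\cG:Q(x)=y\}$. For each $x=(s,a)$, at most one $y$ satisfies $\ldim(\cG[x,y])=\ldim(\cG)$, since two such values would give a deeper shattered tree. Denote this value by $y_\cG(x)$ when it exists.

Call a section $q$ of a member of $\cG$ at $s$ \emph{plausible} if $q(a)=y_\cG(s,a)$ on a set of actions of positive measure. By Assumption~\ref{as:sections}, these sets overlap only in null sets for different sections. So there are at most countably many plausible sections at $s$.

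At each state $s_h$, the algorithm chooses a plausible section $q_h$ if there is one, and any section of $\cG$ otherwise. It plays the nearly greedy rule for $q_h$. After the episode it sets $v=0$. For $h=H,\dots,1$, it puts $y=r_h+v$ and does the following.
\begin{enumerate}
\item If no plausible section at $s_h$ takes the value $y$ at $a_h$, replace $\cG$ by $\cG[(s_h,a_h),y]$ and stop.
\item Otherwise let $q$ be such a section. If $q\ne q_h$, replace $\cG$ by $\{Q\in\cG:Q(s_h,\cdot)=q\}$ and stop.
\item If $q=q_h$, set $v=\max_aq_h(a)$ and continue.
\end{enumerate}

Suppose that $Q^*\in\cG$, and let $q_h^*=Q^*(s_h,\cdot)$. Since $a_h$ has a density, the following hold almost surely at every stage.
\begin{itemize}
\item[(i)] No plausible section other than $q_h^*$ takes the value $q_h^*(a_h)$ at $a_h$.
\item[(ii)] If $q_h^*$ is not plausible, then $y_\cG(s_h,a_h)$ is undefined or differs from $q_h^*(a_h)$.
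\end{itemize}
We show by backward induction that $y=q_h^*(a_h)$ whenever stage $h$ is processed. This is true for $h=H$. Assume that it is true for $h$, and consider the three cases.

In case 1, $q_h^*$ is not plausible. The update keeps $Q^*$, and it lowers $\ldim(\cG)$ by (ii).

In case 2, we have $q=q_h^*$ by (i), so the update keeps $Q^*$. A plausible section exists, so $q_h$ is plausible. It agrees with $q$ only on a null set. Hence some action $a$ has $y_\cG(s_h,a)=q_h(a)\ne q(a)$. The new set is contained in $\cG[(s_h,a),q(a)]$, so its dimension is lower.

In case 3, we have $q_h=q_h^*$ by (i). Then $v=V^*(s_h)$, and the induction continues.

Thus at most $\ldim(\cF)$ episodes end with an update. In every other episode $q_h=q_h^*$ for all $h$, and the regret is at most $1/K$. This proves the first bound.

For polynomial classes we use B\'ezout's inequality \cite{heintz}. Let $C\subseteq\mathbb C^p$ be an irreducible variety, and let $g$ be a polynomial of degree at most $D$ that is not identically zero on $C$. Then the components of $C\cap\{g=0\}$ have dimension $\dim C-1$, and their degrees sum to at most $D\deg C$.

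We claim that, in any labeled tree, at most $\deg C\cdot(2D)^{\dim C}$ root-to-leaf paths are realized by parameters in $C$. We use induction on the depth, and depth zero is clear. Let $x$ be the pair at the root. If $Q_\theta(x)$ is constant on $C$, only one subtree contributes. Otherwise, B\'ezout's inequality and the induction hypothesis bound the contribution of each subtree by $D\deg C\cdot(2D)^{\dim C-1}$. The claim follows. Taking $C=\mathbb C^p$ gives $2^{\ldim(\cF)}\le(2D)^p$.

For the lower bound, let $\ell=\lfloor\log_2(D+1)\rfloor$ and $\Theta=\{0,\dots,2^\ell-1\}^p$. For $j\le\ell$, let $P_j$ be the polynomial of degree less than $2^\ell$ that interpolates the $j$-th binary digit on $\{0,\dots,2^\ell-1\}$. From the initial state $(i,j)$, the first action $a\in[0,1]$ determines $u=1-a+(2a-1)P_j(\theta_i)$. The later states record $u$, and all $H$ stages pay $u$. Draw $\theta$ uniformly and present each of the $p\ell$ initial states once. Each episode depends on a new fair bit, so its expected regret is $H/2$.
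\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Let $\|\cdot\|$ denote the supremum norm on $\cA$, and set
\[
\epsilon=\frac1{HK},\qquad\gamma=\frac\epsilon H,\qquad\rho=\frac\epsilon{4\nu^2H},\qquad\kappa=\Big(\frac{\gamma\rho}{16m}\Big)^\nu,\qquad\epsilon_h=\epsilon\Big(\frac\kappa2\Big)^{h-1}.
\]
With $N=16m\nu H^2K$, we have $\kappa/2\ge N^{-2\nu}$ and $\epsilon/6>1/N$. Hence $\epsilon_{H+1}>6\eta$.

The algorithm maintains $\cG\subseteq\cF$, initially $\cF$. At a state $s$, it chooses a section $q$ of a member of $\cG$ that maximizes the number of $Q\in\cG$ with $\|Q(s,\cdot)-q\|\le\epsilon$. It finds a maximizer $\hat a$ of $q$ and plays $a=(1-\rho)\hat a+\rho\xi$, with $\xi$ uniform on $\cA$. After the episode, it discards every $Q$ that violates one of the observed Bellman equations by more than $3\eta$. It never discards $Q^\circ$.

We first prove an anti-concentration bound. The inequality of Brudnyi and Ganzburg \cite{bg} states that
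\[
\sup_C|g|\le(4k|C|/|E|)^\nu\sup_E|g|
\]
for a convex body $C\subset\RR^k$, a subset $E\subseteq C$ of positive measure, and a polynomial $g$ of degree at most $\nu$. Our action is uniform on $C=(1-\rho)\hat a+\rho\cA$. Applying the inequality with $k=1$ to each segment in $\cA$ that starts at $\hat a$ gives $\|g\|\le(4/\rho)^\nu\sup_C|g|$. Applying it with $k=m$ to the set $E=\{a\in C:|g(a)|<\kappa\|g\|\}$ then gives
\begin{equation}\label{eq:anti}
\PP\big(|g(a)|<\kappa\|g\|\big)\le\gamma .
\end{equation}

Consider one episode, and condition on the past. For $Q\in\cG$, let $g_h=Q(s_h,\cdot)-Q^\circ(s_h,\cdot)$. Call $Q$ \emph{far} if $\|g_h\|>\epsilon_h$ for some $h\le H$. By \eqref{eq:anti}, with probability at least $1-H\gamma$ we have $|g_h(a_h)|\ge\kappa\|g_h\|$ for all $h$. Suppose that this holds and that $Q$ is far. Let $h$ be the last stage with $\|g_h\|>\epsilon_h$. The Bellman residuals of $Q$ and $Q^\circ$ at stage $h$ differ by at least
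\[
|g_h(a_h)|-\|g_{h+1}\|>\kappa\epsilon_h-\epsilon_{h+1}=\epsilon_{h+1}>6\eta .
\]
So $Q$ is discarded. Hence each $Q$ is both far and retained with probability at most $H\gamma$. By Markov's inequality, the probability that more than $|\cG|/4$ candidates are both far and retained is at most $4H\gamma$. The episodes in which this happens contribute at most $4H^2K\gamma=4$ to the expected regret.

At most $\log_{4/3}|\cF|\le4\ln|\cF|$ episodes discard a quarter or more of $\cG$. They contribute at most $4H\ln|\cF|$.

In each remaining episode, more than half of the candidates are not far. So at every $s_h$, more than half of them have sections within $\epsilon$ of $Q^\circ(s_h,\cdot)$. By the choice of $q$, more than half are also within $\epsilon$ of $q$. The two sets intersect, and so $\|q-Q^\circ(s_h,\cdot)\|\le2\epsilon$. Thus $\hat a$ is $4\epsilon$-optimal for $Q^\circ(s_h,\cdot)$.

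Along the segment from $\hat a$ to $\xi$, the function $Q^\circ(s_h,\cdot)$ is a polynomial on $[0,1]$ of degree at most $\nu$, bounded by $2H$ in absolute value. By Markov's inequality for polynomials, its derivative is at most $4\nu^2H$ in absolute value. The perturbation therefore costs at most $4\nu^2H\rho=\epsilon$. Altogether,
\[
V^*(s_h)-Q^*(s_h,a_h)\le5\epsilon+2\eta\le6\epsilon .
\]
By \eqref{eq:gaps}, these episodes contribute at most $6\epsilon HK=6$. Adding the three contributions proves the theorem.
\end{proof}

\end{document}
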